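\documentclass[11pt,a4paper]{article}
\usepackage[UKenglish]{babel}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,parskip,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}

\title{\textbf{Asymptotically Optimal Prizes for the Many-Player Silent Duel}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the many-player silent duel each of $n$ marksmen fires once, a shot from distance $x\in[0,1]$ hits with probability $1-x$, and the longest hit wins. The game is a model of a research tournament. We ask what it delivers to the sponsor, and which rank-order prizes she should offer. We measure her loss by the expected amount by which the longest hit falls short of $1$. If she could dictate the firing distances, this shortfall would be asymptotic to $4/n$. In equilibrium, the least shortfall obtainable with one prize is asymptotic to $(\log n)/n$, with two prizes to $(2\log\log n)/n$, and with three prizes to $C/n$, where $C\approx4.70$. Neither a qualifying distance nor a consolation prize (smaller than the first prize) improves these rates. The prizes $1,\frac12,\frac14,\dots$ give a shortfall of at most $4/n$ for every $n$, and any asymptotically optimal prizes must converge to them. They remain asymptotically optimal, in every equilibrium, for marksmen with unequal but proportional accuracies as the total skill grows. We also solve the game between equal marksmen for any non-increasing prizes which are not all equal, and show that it has just one equilibrium.
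\end{abstract}

\section{Introduction}

Suppose that a firm invites a large number of researchers to attack a problem. Each decides in private how ambitious an attempt to make, and the more ambitious attempts are the more likely to fail. The firm will use only the best of the successful entries. It can put these entries in order of merit, and it must announce in advance what it will pay for each place. Since it has no use for the runner-up, the obvious course is to give everything to the winner.

The researchers are then playing the many-player silent duel. In the traditional language they are marksmen, each choosing the distance from which to fire a single shot, and the longest hit takes the prize. Alpern and Howard (2019) solved this game when an arbitrary consolation prize is paid if everybody misses, and gave it the research tournament interpretation. Their solution says what the marksmen should do. Our purpose here is to ask whether the sponsor has chosen the right game.

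She has not, if the field is large. Measure distance by the probability of missing, and let the `shortfall' be the expected gap between the longest hit and the maximum distance $1$. A sponsor who could give orders to $n$ equal marksmen would achieve a shortfall of about $4/n$. With a single prize too few of them fire from the safer distances, which insure the sponsor against the failure of all the long shots. We show that the shortfall is then of order at least $(\log n)/n$, for any consolation prize below the first prize. The remedy is to reward hits which do not win. A second prize reduces the factor $\log n$ to $2\log\log n$, and a third reduces it to a constant. If each prize is half the one before, the constant is $4$, so that to first order the sponsor loses nothing by being unable to give orders. To use these prizes she need not know how many marksmen will enter. Nor, provided their accuracies are proportional, need she know how skilful they are.

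The two-person silent duel is classical (see Karlin, 1959). For many players and no consolation prize, the equilibrium is due to Sakaguchi (1978) and its uniqueness to Henig and O'Neill (1992), while Presman and Sonin (2006) treat unequal accuracies. Hilhorst and Appert-Rolland (2018) solve the constant-sum game and find its large-$n$ scaling, and Abraham (2023) studies a version with a penalty for missing. In all these games only the best hit earns a prize. It has long been understood that rewarding only the winner can make research too risky (Klette and de Meza, 1986; Dasgupta and Maskin, 1987). The closest work on several prizes concerns a related game, in which each player chooses a distribution with bounded mean. Fang and Noe (2016) find its symmetric equilibrium for general rank-order prizes. Building on this, Nutz and Zhang (2022, Theorem~3.8) prove that in the Brownian contest of Seel and Strack (2013) the expected best performance is maximized by a single prize. For the silent duel the answer turns out to be quite different. We know of no earlier treatment of the sponsor's problem for this game.

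\section{The model and solution}

There are $n\geqslant2$ marksmen, who choose their firing distances simultaneously and may randomize. A shot from distance $x$ hits with probability $1-x$, independently of the other shots. The sponsor announces a \emph{rule} $(a,c,s)$, which has three parts.
\begin{itemize}
\item The \emph{prize list} $a$ is a sequence $1=a_1\geqslant a_2\geqslant\dots\geqslant0$ with finite sum $\sigma$. The $r$th longest hit receives $a_r$, tied hits being ordered at random. A miss never receives one of these prizes.
\item The \emph{consolation prize} $c\in[0,1)$ is paid to every player if they all miss.
\item The \emph{qualifying distance} $s\in[0,1)$ restricts the firing distances to $[s,1]$.
\end{itemize}
Scaling all payments does not affect play, so taking $a_1=1$ is only a normalization. The game of Alpern and Howard has $a=(1,0,0,\dots)$ and $s=0$.

We borrow their device of working with a player's \emph{score}, which is $x$ for a hit from distance $x$ and $-1$ for a miss. Let $F_i$ be the distribution function of Player $i$'s score and $p_i$ his probability of missing. On $[0,1)$ his firing distance has distribution $dF_i(x)/(1-x)$, so $F_i$ determines his strategy. If he never fires from distance $1$, then
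\begin{equation}\label{eq:mass}
1=\int_{[0,1)}\frac{dF_i(x)}{1-x}=1-p_i+\int_0^1\frac{1-F_i(x)}{(1-x)^2}\,dx .
\end{equation}
A hit which each rival independently beats with probability $1-q$ is worth
\[
W(q)=\sum_{r=1}^n a_r\binom{n-1}{r-1}(1-q)^{r-1}q^{n-r}.
\]
If $a_n<1$, this polynomial is strictly increasing on $[0,1]$.

\begin{theorem}\label{thm:solution}
Let $(a,c,s)$ be a rule with $a_n<1$. Then the equation
\begin{equation}\label{eq:p}
(1-s)\bigl(W(p)-cp^{n-1}\bigr)=\int_p^1\bigl(W(q)-cp^{n-1}\bigr)\,dq
\end{equation}
has exactly one root $p$ in $(0,1)$. Let $D$ be the common value of the two sides, and let $m=cp^{n-1}$. The game has exactly one Nash equilibrium. In it every player misses with probability $p$, has payoff $m+D$, and has the score distribution on $\{-1\}\cup[s,b]$ given by
\begin{equation}\label{eq:F}
W(F(x))=m+\frac{D}{1-x},\qquad s\leqslant x\leqslant b=1-\frac{D}{1-m}.
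\end{equation}
\end{theorem}

\begin{proof}
Take any equilibrium, with payoffs $v_i$. A miss is worth $m_i=c\prod_{j\ne i}p_j$ to Player $i$, and we note first that $v_i>m_i$. If the product is positive, he gets more than $m_i$ by firing from $s$, because $c<1$. If it is zero, he gets a positive payoff by firing from near enough to $1$, because all scores are less than $1$. So nobody fires from distance $1$, and the function
\[
R_i(x)=m_i+\frac{v_i-m_i}{1-x}
\]
is strictly increasing on $[s,1)$. It is what a hit must be worth if a shot from $x$ is to yield $v_i$.

Let $W_i(x)=\E\,a_{1+N_i(x)}$, where $N_i(x)$ is the number of his rivals who score more than $x$. A hit from $x$ is worth at most $W_i(x)$, and a hit from any greater distance is worth at least $W_i(x)$. Considering shots from just beyond $x$, we get
\begin{equation}\label{eq:ineq}
W_i(x)\leqslant R_i(x),\qquad s\leqslant x<1 .
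\end{equation}
Call $x$ \emph{tight} for Player $i$ if equality holds. Almost all his hits are made from tight points.

\emph{The equilibrium is symmetric.} Take two players with $p_i\leqslant p_j$. Then $m_i\geqslant m_j$, so
\[
\Delta(x)=(1-x)\bigl(R_i(x)-R_j(x)\bigr)=v_i-v_j-x(m_i-m_j)
\]
is non-increasing. If $N(x)$ of the remaining $n-2$ players score more than $x$, then
\begin{equation}\label{eq:diff}
W_i(x)-W_j(x)=\bigl(F_j(x)-F_i(x)\bigr)B(x),\qquad
B(x)=\E\bigl[a_{1+N(x)}-a_{2+N(x)}\bigr]\in[0,1].
\end{equation}
Suppose that $F_i(x_0)>F_j(x_0)$ for some $x_0\in[s,1)$. Since $F_j(x_0)\geqslant p_i$, Player $i$ scores with positive probability in the set $\{x\in[s,x_0]:F_i(x)>F_j(x_0)\}$. So he has a tight point $x_1$ with $F_i(x_1)>F_j(x_1)$.

We claim that $B(x_1)>0$. Define $d$ by $a_d=1>a_{d+1}$. As $F_j(x_1)<1$, Player $j$ has a tight point $x>x_1$, and so
\[
W_j(x_1)\leqslant R_j(x_1)<R_j(x)=W_j(x)\leqslant1 .
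\]
Hence at least $d$ of his rivals sometimes score more than $x_1$, and at least $d-1$ of these are different from $i$. Also every player sometimes scores at most $x_1$, since he either sometimes misses or always fires from $0$. So $N(x_1)=d-1$ with positive probability, which proves the claim.

It now follows from \eqref{eq:ineq} and \eqref{eq:diff} that $R_i(x_1)=W_i(x_1)<W_j(x_1)\leqslant R_j(x_1)$, so $\Delta(x_1)<0$. On the other hand, at any point $x>x_1$ which is tight for Player $j$,
\[
\Delta(x_1)\geqslant\Delta(x)\geqslant(1-x)\bigl(W_i(x)-W_j(x)\bigr)\geqslant F_j(x)-1 .
\]
There are such points with $F_j(x)$ arbitrarily close to $1$, and we have a contradiction. So $F_i\leqslant F_j$ everywhere, and \eqref{eq:mass} forces $F_i=F_j$. We may drop the subscripts, and \eqref{eq:ineq} becomes $W(F(x))\leqslant R(x)$.

\emph{The equilibrium has the stated form.} If $F$ had an atom at $x\geqslant s$, a hit from $x$ would be worth the average of $W$ over $[F(x-),F(x)]$. This is less than $W(F(x))\leqslant R(x)$, so nobody would fire from $x$. Hence $F$ is continuous on $[s,1]$, with $F(s)=p\in(0,1)$. Given $x\geqslant s$ with $F(x)<1$, let $x'$ be the largest point with $F(x')=F(x)$. It is a limit of tight points, so it is tight, and $R(x')=W(F(x))\leqslant R(x)$. Therefore $x'=x$. This proves \eqref{eq:F} with $D=v-m$. Putting $x=s$ shows that $D$ is the left side of \eqref{eq:p}. Substituting $1/(1-x)=(W(F(x))-m)/D$ in the first equality of \eqref{eq:mass} shows that it is also the right side.

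\emph{The root is unique.} Let $H$ be binomial with parameters $n$ and $1-p$, so that it represents the number of hits. Then
\begin{equation}\label{eq:binom}
nW(p)=\E\bigl[(n-H)a_{H+1}+Ha_H\bigr],\qquad
n\int_p^1W(q)\,dq=\E\,[a_1+\dots+a_H],
\end{equation}
where $Ha_H=0$ if $H=0$. The first identity holds because each of the $n-H$ players who miss has $H$ successful rivals, and each of the others has $H-1$. The second holds because $\Pr(H\geqslant r)$ has derivative $-n\binom{n-1}{r-1}(1-p)^{r-1}p^{n-r}$ in $p$. So $n$ times the difference between the left and right sides of \eqref{eq:p} is $\E\,g_H$, where $g_0=n(1-s)(1-c)>0$ and, for $h\geqslant1$,
\[
g_h=(1-s)\Bigl[(n-h)a_{h+1}-\sum_{r\leqslant h}(a_r-a_h)\Bigr]-s\sum_{r\leqslant h}a_r+sc\,\mathbf 1_{\{h=1\}} .
\]
We have $g_1\geqslant\dots\geqslant g_n$ and $g_n<0$. Thus $p^{-n}\E\,g_H$ is a polynomial in $(1-p)/p$ whose coefficients $\binom nh g_h$ change sign exactly once. By Descartes' rule it has exactly one positive root.

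Conversely, at this root $W(p)\geqslant p^{n-1}>m$, so $D>0$ and \eqref{eq:F} defines a continuous increasing $F$ with $F(s)=p$ and $F(b)=1$. By \eqref{eq:p}, $dF(x)/(1-x)$ is a probability distribution on $[s,b]$. If all his rivals use it, a player gets $m+D$ from any distance in $[s,b]$, and gets $1-x+xm<m+D$ from any $x>b$. So it is an equilibrium.
\end{proof}

With one prize and $s=0$, equation \eqref{eq:p} reduces to $np^{n-1}=1-p^n+ncp^n$, and we recover the solution of Alpern and Howard (2019). They prove that it is the only symmetric equilibrium, and our derivation of \eqref{eq:F} follows theirs. The theorem shows that their game has no asymmetric equilibria either. A formula like \eqref{eq:F} holds in the game of Fang and Noe (2016).

\section{The sponsor's problem}

Let $Z$ be the length of the longest hit, with $Z=0$ if everyone misses. The sponsor wishes to minimize the \emph{shortfall} $S=\E(1-Z)$.

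Our upper bounds do not use the explicit solution, and they apply to unequal marksmen. We say that Player $i$ has \emph{skill} $\alpha_i\in(0,1]$ if he hits from distance $x$ with probability $\alpha_i(1-x)$, and we write $A=\alpha_1+\dots+\alpha_n$. By `equal marksmen' we mean those of Section~2, for whom $\alpha_i=1$ and $A=n$.

For general skills we shall always take $c=s=0$, and an equilibrium then exists. Indeed, a compact game with bounded measurable payoffs has a mixed equilibrium if the sum of the payoffs is continuous and the game is uniformly payoff secure (Reny, 1999; Monteiro and Page, 2007). The latter means that for each $x_i$ and $\epsilon>0$ there is a single $x_i'$ which, for every profile $x_{-i}$ of the rivals, earns at least the payoff at $(x_i,x_{-i})$ less $\epsilon$ throughout some neighbourhood of $x_{-i}$. Here the total paid depends only on the number of hits, so its expectation is continuous. For $x_i'$ we can take a slightly longer distance than $x_i$, or $1$ if $x_i=1$.

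Given a prize list, put
\[
P(t)=\sum_{r\geqslant1}a_r\frac{t^{r-1}}{(r-1)!},\qquad w(t)=e^{-t}P(t).
\]
Then $w(t)$ is the worth of a hit when the number of longer hits is Poisson with mean $t$. It decreases strictly from $1$ to $0$, and $\int_0^\infty w=\sigma$. Let $T$ be exponential with mean $1$, and define
\[
U=\frac{\sigma}{w(T)},\qquad J(a)=\E\,U=\sigma\int_0^\infty\frac{dt}{P(t)} .
\]
The integral converges exactly when $a_3>0$. This is why the third prize matters.

\begin{lemma}\label{lem:dom}
Let $c=s=0$. For any skills, any prize list and any equilibrium,
\[
\Pr\bigl(A(1-Z)\geqslant y\bigr)\leqslant\Pr(U\geqslant y)\qquad\text{for all }y>0 .
\]
In particular $AS\leqslant\E\min(A,U)\leqslant J(a)$.
\end{lemma}

\begin{proof}
We may suppose that $y\leqslant A$. Put $x=1-y/A$, and write the left side as $\prod_jF_j(x)=e^{-t}$. Let $M_j$ be independent Poisson variables with means $-\log F_j(x)$. The number of Player $i$'s rivals who score more than $x$ is distributed as $\sum_{j\ne i}\min(1,M_j)$. This is at most $\sum_jM_j$, which is Poisson with mean $t$. So a hit from beyond $x$ is worth at least $w(t)$ to him, and his equilibrium payoff is at least $\alpha_i(1-x)w(t)$. The payoffs add up to at most $\sigma$, so $yw(t)\leqslant\sigma$. Hence $\Pr(U\geqslant y)\geqslant\Pr(T\geqslant t)=e^{-t}$.
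\end{proof}

Summing the players' payoffs from a fixed deviation is a standard way to bound the price of anarchy (see Roughgarden, 2015). Here it gives a bound which is asymptotically exact.

\begin{theorem}\label{thm:halving}
Let the marksmen have any skills, with total $A$. With the halving prizes $a_r=2^{1-r}$ and $c=s=0$, every equilibrium has
\[
S\leqslant\frac4A .
\]
On the other hand, every assignment of firing distances to the marksmen has
\[
S\geqslant\frac{4}{A+4+\log(1+A/2)} .
\]
\end{theorem}

\begin{proof}
For the halving prizes $\sigma=2$ and $P(t)=e^{t/2}$, so $J(a)=4$ and Lemma~\ref{lem:dom} gives the first claim.

For the second, number the players so that $x_1\leqslant\dots\leqslant x_n$. Let $S_i$ be the shortfall when only the first $i$ of them fire, so that $S_0=1$. With $z=1-x_i$,
\[
S_i=\alpha_iz^2+(1-\alpha_iz)S_{i-1}\geqslant S_{i-1}-\tfrac14\alpha_iS_{i-1}^2 .
\]
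The last expression increases with $S_{i-1}$ on $[0,1]$. By induction $S_i\geqslant4/\rho_i$, where $\rho_0=4$ and
\[
\rho_i=\frac{\rho_{i-1}^2}{\rho_{i-1}-\alpha_i}=\rho_{i-1}+\alpha_i+\frac{\alpha_i^2}{\rho_{i-1}-\alpha_i}.
\]
Write $A_i=\alpha_1+\dots+\alpha_i$. Then $\rho_{i-1}\geqslant4+A_{i-1}$, so
\[
\frac{\alpha_i^2}{\rho_{i-1}-\alpha_i}\leqslant\frac{\alpha_i}{2+A_i}\leqslant\log\frac{2+A_i}{2+A_{i-1}} .
\]
Summing gives $\rho_n\leqslant4+A+\log(1+A/2)$.
\end{proof}

By averaging, the lower bound also holds for random and correlated assignments. It therefore applies to any incentive scheme, including schemes which pay according to the actual distances. For equal marksmen the recursion is a rescaling of that of Moser (1956).

We now ask what can be done with a few prizes. For $n>k$, let $S^*_k(n)$ be the infimum of the equilibrium shortfall of $n$ equal marksmen, taken over all rules $(a,c,s)$ with at most $k$ positive prizes.

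\begin{theorem}\label{thm:number}
For equal marksmen, as $n\to\infty$,
\[
S^*_1(n)\sim\frac{\log n}{n},\qquad
S^*_2(n)\sim\frac{2\log\log n}{n},\qquad
S^*_k(n)\sim\frac{C_k}{n}\quad(k\geqslant3),
\]
where $C_k$ is the minimum of $J$ over lists with at most $k$ positive prizes. These constants satisfy $4<C_k\leqslant3\pi/2$, and $C_k\to4$ as $k\to\infty$.

Moreover, suppose that for each $n$ the sponsor chooses a rule with $a_n<1$ and any number of prizes. If $nS\to4$, then for each $r$ her $r$th prize tends to $2^{1-r}$.
\end{theorem}

\begin{proof}
For the upper bounds take $c=s=0$. Splitting the expectation in Lemma~\ref{lem:dom} at $T=\log n$ gives
\[
nS\leqslant1+\sigma\int_0^{\log n}\frac{dt}{P(t)} .
\]
This is $1+\log n$ for one prize, and $1+2\log(1+\log n)$ for two equal prizes. For $k\geqslant3$ the lemma gives $nS^*_k(n)\leqslant C_k$, where for the moment $C_k$ denotes the infimum of $J$. Three equal prizes have
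\[
J=3\int_0^\infty\frac{dt}{1+t+t^2/2}=\frac{3\pi}2 .
\]

For the lower bounds, take any sequence of rules with $a_n<1$ and $S\to0$, and apply Theorem~\ref{thm:solution}. The top score has distribution $F^n$, and \eqref{eq:F} gives $1-x\geqslant D/W(F(x))$ on $[s,b]$. Hence
\[
S\geqslant p^n+D\int_p^1\frac{nq^{n-1}}{W(q)}\,dq .
\]
Substitute $q=(1+t/n)^{-1}$, and let $t_n$ be the value of $t$ at $q=p$. Then $p^n\geqslant e^{-t_n}$, and
\[
W(q)=q^{n-1}\sum_{r=1}^na_r\binom{n-1}{r-1}\Bigl(\frac tn\Bigr)^{r-1}\leqslant q^{n-1}P(t).
\]
It follows that
\begin{equation}\label{eq:lower}
nS\geqslant nD\int_0^{t_n}\frac{dt}{(1+t/n)^2P(t)},\qquad t_n\geqslant\log\frac1S .
\end{equation}
Since $p^n\leqslant S\to0$, the mean $n(1-p)$ of the binomial variable $H$ tends to infinity, so $H\to\infty$ in probability. By \eqref{eq:p} and \eqref{eq:binom}, for each fixed $h$,
\begin{equation}\label{eq:D}
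nD=\E\,[a_1+\dots+a_H]-c\Pr(H=1)\geqslant a_1+\dots+a_h-o(1).
\end{equation}

For $k=1$ and $k=2$ we need only consider rules with $S=O((\log n)/n)$. For these, $t_n\geqslant\theta_n=\log n-2\log\log n$ when $n$ is large. With one prize $P=1$, and \eqref{eq:lower} and \eqref{eq:D} give $nS\geqslant(1-o(1))\theta_n$. With two prizes they give
\[
nS\geqslant(1-o(1))\int_1^{\theta_n}\frac{1+a_2}{1+a_2t}\,dt
\geqslant(1-o(1))\int_1^{\theta_n}\frac{2\,dt}{1+t}\sim2\log\log n ,
\]
because $(1+a_2)(1+t)-2(1+a_2t)=(1-a_2)(t-1)\geqslant0$ for $t\geqslant1$.

In general, every subsequence of rules has a further subsequence along which the prizes converge term by term to some sequence $\bar a$. The functions $P$ then converge pointwise. By \eqref{eq:lower}, \eqref{eq:D} and Fatou's lemma, along this subsequence
\begin{equation}\label{eq:fatou}
\liminf nS\geqslant J(\bar a),
\end{equation}
where $J(\bar a)=\infty$ if $\bar a$ is not summable. For a summable list, the Cauchy--Schwarz inequality gives
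\[
J=\int_0^\infty w(t)\,dt\int_0^\infty\frac{e^{-t}}{w(t)}\,dt\geqslant\Bigl(\int_0^\infty e^{-t/2}\,dt\Bigr)^2=4 .
\]
As $w(0)=1$, equality requires $w(t)=e^{-t/2}$, so it holds only for the halving prizes. This proves the last statement of the theorem.

Now fix $k\geqslant3$, and apply \eqref{eq:fatou} to rules with at most $k$ prizes whose shortfall is $S^*_k(n)+o(1/n)$. The limit $\bar a$ has at most $k$ prizes, so $J(\bar a)\geqslant C_k\geqslant nS^*_k(n)$. Hence $nS^*_k(n)\to C_k$, the infimum is attained at $\bar a$, and $C_k>4$. Finally, if the halving list is cut off after $k$ terms, then $J\to4$ as $k\to\infty$ by dominated convergence.
\end{proof}

So far the sponsor's loss has been linear in the probability of missing. We next show that, for a fixed prize list in a large field, only the behaviour of her loss near the maximum distance matters. We also find the limiting distribution of the longest hit.

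\begin{theorem}\label{thm:loss}
Let the sponsor's loss be $L(1-Z)$, where $L:[0,1]\to[0,\infty)$ is non-decreasing and $L(z)\sim z^\gamma$ as $z\downarrow0$, for some $\gamma>0$. Take any sequence of fields of marksmen with total skill $A\to\infty$.
\begin{enumerate}
\item[(i)] Fix a prize list and let $c=s=0$. For any choice of equilibria, $A(1-Z)$ converges in distribution to $U$, and $A^\gamma\,\E L(1-Z)\to\E\,U^\gamma$, which may be infinite.
\item[(ii)] We have $\E\,U^\gamma\geqslant(1+\gamma)^{1+\gamma}$, with equality if and only if $a_r=\bigl(\gamma/(1+\gamma)\bigr)^{r-1}$ for all $r$.
\item[(iii)] For any assignments of firing distances, $\liminf A^\gamma\,\E L(1-Z)\geqslant(1+\gamma)^{1+\gamma}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take any strategies, and put $V=A(1-Z)$. Let $\lambda(y)$ be the expected number of hits from distances $x$ with $A(1-x)<y$, and for $0<y<A$ write $\Pr(V\geqslant y)=e^{-t(y)}$. Each player makes such a hit with some probability $q\leqslant y/A$, and $q\leqslant-\log(1-q)\leqslant q/(1-q)$. Also a shot by Player $i$ from any $x<1$ contributes $\alpha_i(1-x)\int_{A(1-x)}^\infty y^{-2}dy=\alpha_i/A$ to the integral of $\lambda(y)/y^2$. Therefore
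\begin{equation}\label{eq:feasible}
\lambda(y)\leqslant t(y)\leqslant\frac{\lambda(y)}{1-y/A}\quad(0<y<A),\qquad
\int_0^\infty\frac{\lambda(y)}{y^2}\,dy\leqslant1 .
\end{equation}
Similarly write $\Pr(U\geqslant y)=e^{-\tau(y)}$. The function $\tau$ is continuous, and $\tau(y)>t$ exactly when $y>\sigma/w(t)$. So
\begin{equation}\label{eq:tau}
\int_0^\infty\frac{\tau(y)}{y^2}\,dy=\int_0^\infty\frac{w(t)}{\sigma}\,dt=1 .
\end{equation}

(i) In equilibrium $t(y)\geqslant\tau(y)$ by Lemma~\ref{lem:dom}, so $\lambda(y)\geqslant(1-y/A)\tau(y)$. By dominated convergence $\int(\tau-\lambda)^+y^{-2}dy\to0$. By \eqref{eq:feasible} and \eqref{eq:tau}, the integral $\int(\lambda-\tau)^+y^{-2}dy$ is no larger, so it too tends to $0$. Since each $\lambda$ is non-decreasing and $\tau$ is continuous, $\lambda(y)\to\tau(y)$ for every $y>0$. Hence $t(y)\to\tau(y)$, which is the convergence in distribution.

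Using quantile functions we can realize these variables so that $V\leqslant U$ and $V\to U$ almost surely. Then $A^\gamma L(V/A)$ tends to $U^\gamma$ and is bounded by a constant multiple of $U^\gamma$. The expectations converge, by dominated convergence if $\E\,U^\gamma$ is finite and by Fatou's lemma if it is not.

(ii) By H\"older's inequality,
\[
\E\,U^\gamma=\Bigl(\int_0^\infty w(t)\,dt\Bigr)^{\gamma}\int_0^\infty\frac{e^{-t}}{w(t)^\gamma}\,dt
\geqslant\Bigl(\int_0^\infty e^{-t/(1+\gamma)}\,dt\Bigr)^{1+\gamma}=(1+\gamma)^{1+\gamma}.
\]
Equality holds exactly when $w(t)=e^{-t/(1+\gamma)}$, that is, when $P(t)=e^{\gamma t/(1+\gamma)}$.

(iii) Let $U$ and $\tau$ belong to the list in (ii), so that $e^{-\tau(y)}=\min\{1,((1+\gamma)/y)^{1+\gamma}\}$. Put $\mu=\gamma(1+\gamma)^{1+\gamma}$. Then $\gamma y^{\gamma-1}e^{-\tau(y)}\leqslant\mu/y^2$, with equality wherever $\tau(y)>0$. Since $e^{-t}-e^{-\tau}\geqslant e^{-\tau}(\tau-t)$ and $t\geqslant0$, it follows that
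\[
\gamma y^{\gamma-1}\bigl(e^{-t(y)}-e^{-\tau(y)}\bigr)\geqslant\mu\,\frac{\tau(y)-t(y)}{y^2}.
\]
Integrating over $(0,K)$, where $K<A$, and using \eqref{eq:feasible}, we get
\[
\E\min(V,K)^\gamma\geqslant\E\min(U,K)^\gamma+\mu\Bigl(\int_0^K\frac{\tau(y)}{y^2}\,dy-\frac1{1-K/A}\Bigr).
\]
For fixed $K$ we have $A^\gamma L(V/A)\geqslant(1-o(1))\min(V,K)^\gamma$, uniformly in $V$. Now let $A\to\infty$ and then $K\to\infty$, and use \eqref{eq:tau}.
\end{proof}

So geometric prizes are asymptotically as good as giving orders, for every loss of this kind. The ratio $\frac12$ is the right one whenever the sponsor's value is increasing in $x$, with a finite non-zero slope at $x=1$. If instead the chance of success vanishes like the $j$th power of the gap to the best conceivable value, then $\gamma=1/j$ and the ratio should be $1/(j+1)$.

\subsection{Special cases}

We first find how three prizes should be divided in a large field.

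\begin{proposition}
Every list which minimizes $J$ among those with at most three positive prizes has $a_2=a_3$. Writing $a_2=a_3=2/(1+\kappa^2)$, we have
\[
C_3=\min_{\kappa\geqslant1}\frac{(\kappa^2+5)\arctan\kappa}{\kappa}.
\]
\end{proposition}

\begin{proof}
A minimizing list has $a_3>0$. Suppose that $a_2>a_3$. A small transfer from the second prize to the third leaves $\sigma$ unchanged, and reduces $\int dt/P$ at the rate $\int_0^\infty(t^2/2-t)P^{-2}\,dt$. Let $Q(t)=1+t+t^2/2$. The ratio $Q/P$ is non-decreasing, since
\[
Q'P-QP'=(1-a_2)+(1-a_3)t+(a_2-a_3)t^2/2 .
\]
As $t^2/2-t$ changes sign from negative to positive at $t=2$, the rate is at least $(Q(2)/P(2))^2$ times
\[
\int_0^\infty\frac{t^2/2-t}{Q^2}\,dt=\int_0^\infty\frac{Q-2Q'+1}{Q^2}\,dt
=\frac\pi2-2+\Bigl(\frac\pi2-1\Bigr)=\pi-3>0 .
\]
So the list was not minimizing. When $a_2=a_3=2/(1+\kappa^2)$, we have $P(t)=((t+1)^2+\kappa^2)/(1+\kappa^2)$ and $\sigma=(\kappa^2+5)/(1+\kappa^2)$, which give the stated expression for $J$.
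\end{proof}

Numerically the minimum is $C_3\approx4.70$, with prizes close to $(1,\,0.85,\,0.85)$. Three equal prizes, with $3\pi/2\approx4.71$, are almost as good.

Our last result is exact rather than asymptotic. If a scheme treats equal marksmen alike and has a unique equilibrium, then in that equilibrium they all use the same mixed strategy. When $n$ is odd, rank-order prizes can induce the best such strategy.

\begin{proposition}
Let there be $n=2\ell+1\geqslant3$ equal marksmen, and take $c=0$, $s=\frac12$ and
\[
a_r=\binom{n-r}{\ell}\Big/\binom{n-1}{\ell}\quad\text{for }r\leqslant\ell+1,\qquad a_r=0\quad\text{for }r>\ell+1 .
\]
Then the unique equilibrium minimizes the shortfall among all profiles in which the players independently use a common mixed strategy on $[0,1]$.
\end{proposition}

\begin{proof}
The prize $a_r$ is the probability that $\ell$ rivals, chosen at random from $n-1$, include none of $r-1$ given rivals. So $W(q)=q^\ell$. By Theorem~\ref{thm:solution}, $D=p^\ell/2$ and $1/(1-x)=F(x)^\ell/D$ on $[s,b]$.

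For any common strategy, let $x(q)$ be the quantile function of the score. Put $u(q)=1/(1-x(q))$ where $x(q)\geqslant0$, and $u(q)=0$ elsewhere. Then
\[
\int_0^1u(q)\,dq\leqslant1,\qquad \E Z=n\int_0^1q^{2\ell}\phi(u(q))\,dq ,
\]
where $\phi(0)=0$ and $\phi(u)=1-1/u$ for $u\geqslant1$. The equilibrium has $u^*(q)=0$ for $q<p$ and $u^*(q)=q^\ell/D$ for $q>p$, and $\int u^*=1$. Now for $u\geqslant1$,
\[
q^{2\ell}\phi(u)-D^2u\leqslant q^{2\ell}-2Dq^\ell=q^\ell(q^\ell-p^\ell),
\]
with equality at $u=q^\ell/D$, while at $u=0$ the left side vanishes. So $u^*(q)$ maximizes the left side for each $q$. Integrating over $q$ shows that $u^*$ maximizes $\E Z$.
\end{proof}

For $n=3$, $5$ and $7$ these prizes are $(1,\frac12)$, $(1,\frac12,\frac16)$ and $(1,\frac12,\frac15,\frac1{20})$. The second prize is always half the first, and the lists converge to the halving prizes.

\section{Conclusion}

We have solved the many-player silent duel for equal marksmen with rank-order prizes, and found what the sponsor should offer in a large field. With linear loss, one prize costs her a factor of order $\log n$ and two prizes a factor of order $\log\log n$, and a consolation prize does not remove either factor. Three prizes bring her within about $18$ per cent of the least possible shortfall in the limit, and halving prizes close the gap. Since $\log\log n$ grows very slowly, the difference between two and three prizes becomes large only for very large $n$. We have not determined the best rule for a given even number of players, and we have kept the original assumption that an attempt costs nothing to make.

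\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Abraham, L. (2023): ``A game of competition for risk,'' arXiv:2305.18941.
\item Alpern, S. and J. V. Howard (2019): ``A short solution to the many-player silent duel with arbitrary consolation prize,'' \emph{European Journal of Operational Research}, 273, 646--649; arXiv:1712.00274.
\item Dasgupta, P. and E. Maskin (1987): ``The simple economics of research portfolios,'' \emph{Economic Journal}, 97, 581--595.
\item Fang, D. and T. Noe (2016): ``Skewing the odds: taking risks for rank-based rewards,'' working paper.
\item Henig, M. and B. O'Neill (1992): ``Games of boldness, where the player performing the hardest task wins,'' \emph{Operations Research}, 40, 76--86.
\item Hilhorst, H. J. and C. Appert-Rolland (2018): ``Mixed-strategy Nash equilibrium for a discontinuous symmetric $N$-player game,'' \emph{Journal of Physics A}, 51; arXiv:1710.09462.
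\item Karlin, S. (1959): \emph{Mathematical Methods and Theory in Games, Programming, and Economics}, vol.~II, Addison-Wesley.
\item Klette, T. and D. de Meza (1986): ``Is the market biased against risky R\&D?'' \emph{RAND Journal of Economics}, 17, 133--139.
\item Monteiro, P. K. and F. H. Page (2007): ``Uniform payoff security and Nash equilibrium in compact games,'' \emph{Journal of Economic Theory}, 134, 566--575.
\item Moser, L. (1956): ``On a problem of Cayley,'' \emph{Scripta Mathematica}, 22, 289--292.
\item Nutz, M. and Y. Zhang (2022): ``Reward design in risk-taking contests,'' \emph{SIAM Journal on Financial Mathematics}, 13, 129--146; arXiv:2102.03417.
\item Presman, E. and I. Sonin (2006): ``The existence and uniqueness of Nash equilibrium point in an $m$-player game `Shoot later, shoot first!','' \emph{International Journal of Game Theory}, 34, 185--205.
\item Reny, P. J. (1999): ``On the existence of pure and mixed strategy Nash equilibria in discontinuous games,'' \emph{Econometrica}, 67, 1029--1056.
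\item Roughgarden, T. (2015): ``Intrinsic robustness of the price of anarchy,'' \emph{Journal of the ACM}, 62(5), Article 32.
\item Sakaguchi, M. (1978): ``Marksmanship contests: nonzero sum game of timing,'' \emph{Mathematica Japonica}, 22, 585--596.
\item Seel, C. and P. Strack (2013): ``Gambling in contests,'' \emph{Journal of Economic Theory}, 148, 2033--2048.
\end{list}

\end{document}
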